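# Relaxed Toll Sets and Few Toll Booths: Hardness up to the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Summary.** The minimum toll booth problem asks for the fewest tolled arcs that make the system optimal flow an equilibrium. The relaxed toll sets in [BHL06] suggest settling for a nearly optimal flow instead. This paper shows that, in the worst case, no nontrivial relaxation of this kind makes the problem approximable. Consider acyclic networks with $m$ arcs, fixed demands, an unrestricted number of origin-destination pairs, and BPR costs of a fixed degree $p$. Let $\alpha_p$ be the price of anarchy for that degree. For every $\epsilon>0$, it is NP-hard to distinguish networks in which $m^{\epsilon}$ tolls induce the exact system optimum from those in which any $m^{1-\epsilon}$ tolls and subsidies leave the total delay above $\alpha_p-\epsilon$ times the optimum. Both thresholds are best possible. Relaxation does help when tolls and revenue per traveller are at most a constant multiple of the mean trip cost. For a fixed accuracy, a randomized algorithm then loses only a factor logarithmic in the number of routes per origin-destination pair.

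**Key words:** Congestion Pricing, Relaxed Toll Sets, Minimum Toll Booth Problem, Price of Anarchy, Hardness of Approximation

## 1 Introduction

Many different toll vectors make the system optimal flow a user equilibrium. Hearn and Ramana [HeR98] proposed choosing among them by a secondary objective, such as the number of tolled arcs, or toll booths. Bai, Hearn and Lawphongpanich [BHL06] pointed out that a planner has only an approximate system solution. They replaced the toll set by a relaxed toll set and gave conditions under which its members induce nearly optimal flows. This leads to a practical question: if a nearly optimal flow is acceptable, can a small set of booths be found efficiently?

Earlier work on minimizing the number of booths concerns the exact problem. That problem is NP-hard [BHL10]. Basu et al. [BLN15] show that it is NP-hard to approximate within 1.1377, already for one commodity, and note that its approximability for several commodities is open. We know of no stronger published bound (see also the review in [KlM26]). Hoefer et al. [HOS08] and Harks et al. [HKK15] minimize the delay when the tollable arcs are prescribed, and the latter also consider a bound on their number. For the different problem of deleting arcs from a network with affine costs, Roughgarden [Rou06] shows that doing nothing is the best polynomial-time approximation unless P = NP.

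These results leave the question open. Hardness of the exact problem may rest on ties whose violation costs almost no delay. Hardness for prescribed arcs says nothing about networks in which those arcs suffice for the exact optimum, because suitable tolls can then be found from the system solution by linear programming.

This paper answers the question for fixed demands and BPR costs of degree $p$. Two policies are always available. Marginal cost tolls use at most $m$ booths and give the optimal delay. Charging nothing uses no booths and gives at most $\alpha_p$ times the optimal delay, where $\alpha_1=4/3$ and $\alpha_4\approx 2.15$. Theorem 3 shows that, with many origin-destination (OD) pairs, there is essentially no tractable compromise between the two. It is NP-hard to tell whether $m^\epsilon$ booths remove all of the inefficiency or $m^{1-\epsilon}$ booths remove almost none of it, even when subsidies are allowed. The tolls in the hard networks are large compared with the mean trip cost, and Theorem 4 shows that this feature matters. When tolls and revenue are moderate and each OD pair has polynomially many routes, relaxation reduces the loss in the number of booths to a logarithmic factor.

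Section 2 defines the toll sets and relates relaxed tolls to total delay. Section 3 encodes a Boolean formula in a linear system that tolerates small errors. Section 4 converts copies of this system into a traffic network and proves the main theorem. Section 5 treats bounded tolls, and Section 6 concludes.

## 2 Toll Sets and Total Delay

Consider a directed network with $m$ arcs and a set of commodities. Each commodity has an origin, a destination and a fixed positive demand. Let $D_{\rm tot}$ be the total demand and $V$ the set of feasible aggregate flows. Throughout, $p\ge1$ is a fixed integer and arc $a$ has the Bureau of Public Roads (BPR) cost

$$s_a(v_a)=\tau_a\bigl(1+0.15\,(v_a/\gamma_a)^p\bigr),$$

where $\tau_a$ and $\gamma_a$ are positive rationals. The total delay is $C(v)=s(v)^Tv$, and the system solution $\bar v$ minimizes $C$ over $V$. For a toll vector $\beta$, the tolled equilibrium $v^*(\beta)$ is the flow $v\in V$ that satisfies

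$$(s(v)+\beta)^T(u-v)\ge0,\qquad\forall u\in V.$$

Negative tolls, or subsidies, are considered only on acyclic networks. Both $\bar v$ and $v^*(\beta)$ are unique. A *booth* is an arc with $\beta_a\ne0$.

We use the following standard conditions. A sum $v$ of commodity flows equals $v^*(\beta)$ if and only if, for each commodity, every route whose arcs all carry that commodity is a shortest route under $s(v)+\beta$. The same condition with the marginal costs $s_a(v_a)+v_as_a'(v_a)$ characterizes $\bar v$.

Let $\psi(\xi)=\xi^{p+1}+1-\xi$. On $[0,1]$, this function is smallest at $\xi=(p+1)^{-1/p}$, where it equals $1/\alpha_p$ with

$$\alpha_p=\bigl(1-p\,(p+1)^{-(p+1)/p}\bigr)^{-1}.$$

The following result is due to Roughgarden [Rou03].

**Theorem 1.** *If all arc costs are polynomials of degree at most $p$ with nonnegative coefficients, then $C(v^*(0))\le\alpha_pC(\bar v)$.*

For $\tilde v\in V$ and $\Delta\ge0$, define

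$$\operatorname{gap}(\tilde v,\beta)=\max_{u\in V}\,(s(\tilde v)+\beta)^T(\tilde v-u),\qquad \mathcal T^+(\tilde v,\Delta)=\{\beta\ge0:\operatorname{gap}(\tilde v,\beta)\le\Delta\}.$$

By linear programming duality, $\mathcal T^+(\tilde v,\Delta)$ is the relaxed toll set of [BHL06]. It is described by polynomially many linear inequalities in the tolls and node potentials. The set $\mathcal T^+(\bar v,0)$ is the exact nonnegative toll set.

The next lemma converts a small gap into a small delay without adding booths. It discounts all tolls by a common factor, a device used to break ties in network pricing (see, e.g., [GMS15]).

**Lemma 1.** *If $\beta\in\mathcal T^+(\tilde v,\Delta)$ and $\eta>0$, then*

$$C\bigl(v^*(\beta/(1+\eta))\bigr)\le(1+\eta)^pC(\tilde v)+\Delta/\eta .$$

*Proof.* Let $v=v^*(\beta/(1+\eta))$. Then $((1+\eta)s(v)+\beta)^T(v-\tilde v)\le0$ and $(s(\tilde v)+\beta)^T(\tilde v-v)\le\Delta$. Adding these inequalities and rearranging gives

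$$\eta C(v)\le\Delta+\eta C(\tilde v)+\sum_a\bigl(s_a(v_a)-s_a(\tilde v_a)\bigr)\bigl((1+\eta)\tilde v_a-v_a\bigr).$$

A term of the sum is positive only if $\tilde v_a<v_a<(1+\eta)\tilde v_a$. In that case it is at most $((1+\eta)^p-1)\,s_a(\tilde v_a)\,\eta\tilde v_a$. Summing and dividing by $\eta$ proves the lemma. ∎

## 3 A Linear System with Few or Many Positive Outputs

A *balance system* is a list of equations, each of which equates two sums of variables. An empty sum is zero. The *length* $\Lambda$ of the system is the total number of its variables, equations and terms. One variable, $x_0$, is the *input*, and some of the others are *outputs*. This section builds a system in which a positive input can be balanced with few positive outputs only if a given formula is satisfiable. Because travellers enforce equations only approximately, the conclusion must survive small errors.

The system is a tool for Section 4, and its ingredients have clear precedents. Amaldi and Kann [AmK98] study the hardness of finding sparse solutions of linear systems. Locally consistent tables go back to Sherali and Adams [ShA90]. Marx [Mar13] and Lin and Zheng [LiZ26] produce gaps with hash functions that separate a short list. Umans [Uma99] uses dispersers to obtain almost linear gaps.

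Fix an integer $c\ge1$. Let $\varphi$ be a 3-CNF formula on $n$ variables with no repeated or tautological clauses, so that it has at most $8n^3$ clauses. By adding unused variables, we may assume that $n$ is a power of two and exceeds any given constant. Set

$$q=n^{c+2},\qquad H=n^c,\qquad K=H^c=n^{c^2}.$$

For $z\in\mathbb F_2^n$, let $F_z(Y)=\sum_jz_jY^{j-1}$. Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. It can be found in deterministic polynomial time [Sho90]. For $y\in\mathbb F_q$, define

$$G_y(z)=\Bigl((F_z^{H^i}\bmod E)(y)\Bigr)_{i=0}^{c-1}\in\mathbb F_q^c .$$

Because $H$ is a power of two, $G_y$ is linear over $\mathbb F_2$, as noted in [Che09].

**Lemma 2.** *Every $S\subseteq\mathbb F_2^n$ with $|S|\le K$ satisfies*

$$\sum_{y\in\mathbb F_q}|G_y(S)|\ge\bigl(q-(n-1)(H-1)c\bigr)|S| .$$

*In particular, the sum is at least $\tfrac34q|S|$ when $n\ge4c$.*

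*Proof.* See Guruswami, Umans and Vadhan [GUV09, Theorem 3.3], where the bound is proved for every set of at most $H^c$ polynomials of degree less than $n$ over $\mathbb F_q$. ∎

We use three kinds of $\mathbb F_2$-linear maps on $\mathbb F_2^n$, called *tests*:

1. The maps $G_y$ for $y\in\mathbb F_q$.
2. For each clause, the projection onto its variables.
3. The *fingerprints* $z\mapsto F_z(t)$, for $t$ in the field with $nK^4$ elements.

Two distinct vectors agree on fewer than $n$ fingerprints. Hence, for any set of at most $K^2$ vectors, some fingerprint is injective on that set. We embed the ranges of all tests linearly in one $\mathbb F_2$-vector space $\Sigma$. Both $|\Sigma|$ and the number of tests are polynomial in $n$.

Halving $\{1,\dots,n\}$ repeatedly gives a binary tree of $2n-1$ *blocks*. Write $B'$ and $B''$ for the halves of a block $B$. For every block $B$ and all tests $f,g,h$, not necessarily distinct, introduce tables of variables

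$$\mu_B^{f}\text{ on }\Sigma,\qquad\mu_B^{fg}\text{ on }\Sigma^2,\qquad\mu_B^{fgh}\text{ on }\Sigma^3 .$$

When $|B|>1$, also introduce a table $\nu_B^{fg}$ on $\Sigma^2\times\Sigma^2$. The *mass* of a set in a table is the sum of its entries. The equations are as follows, with identities between tables read entry by entry.

- **(E1)** $\mu_B^f(\Sigma)=x_0$.
- **(E2)** The two marginals of $\mu_B^{fg}$ are $\mu_B^f$ and $\mu_B^g$. The three two-dimensional marginals of $\mu_B^{fgh}$ are $\mu_B^{fg}$, $\mu_B^{fh}$ and $\mu_B^{gh}$.
- **(E3)** The images of $\nu_B^{fg}$ under $(u,w)\mapsto u$, $(u,w)\mapsto w$ and $(u,w)\mapsto u+w$ are $\mu_{B'}^{fg}$, $\mu_{B''}^{fg}$ and $\mu_B^{fg}$, respectively.
- **(E4)** For $B=\{j\}$, the table $\mu_B^{fg}$ vanishes outside $\{(0,0),(f(e_j),g(e_j))\}$, where $e_j$ is the $j$th unit vector.
- **(E5)** For $B=\{1,\dots,n\}$ and a clause test $f$, the table $\mu_B^f$ vanishes at the value that falsifies the clause.

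The outputs are the entries $\mu_B^{G_y}(u)$, for all blocks $B$, all $y\in\mathbb F_q$ and all $u\in\mathbb F_q^c$. Their number is

$$M=(2n-1)q^{c+1}\le Kn^{3c+4}. \tag{1}$$

For fixed $c$, the system can be written down in polynomial time. Let $\Lambda$ be its length and set $\theta=1/(100n^6\Lambda)$.

**Theorem 2.** *The system (E1)–(E5) has the following properties.*

*(i) If $\varphi$ is satisfiable, there is a 0–1 solution with $x_0=1$ in which at most $n^{c+4}$ outputs equal one.*

*(ii) If $\varphi$ is unsatisfiable, then every nonnegative vector with $x_0>0$ that satisfies each equation to within $\theta x_0$ has at least $K$ outputs of value $\theta x_0$ or more.*

*Proof.* (i) Let $z$ satisfy $\varphi$, and let $z_B$ agree with $z$ on $B$ and vanish elsewhere. Let each table $\mu_B$ be the unit mass at the values that its tests take on $z_B$. Let $\nu_B^{fg}$ be the unit mass at $((f,g)(z_{B'}),(f,g)(z_{B''}))$. All equations hold, (E3) by linearity. Exactly $(2n-1)q\le n^{c+4}$ outputs equal one.

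(ii) Scale the vector so that $x_0=1$, and let $\omega=\Lambda\theta=1/(100n^6)$. The violations of all equations sum to at most $\omega$. Thus, each identity between tables holds to within $\omega$ on every set. Call an output *light* if it is less than $\theta$ and *heavy* otherwise. The light outputs sum to at most $\omega$. Suppose that fewer than $K$ outputs are heavy.

Call $z$ *popular* for $B$ if $\mu_B^{G_y}(G_y(z))$ is heavy for at least half of the $y\in\mathbb F_q$. A set $S$ of $K$ popular vectors would satisfy $\sum_y|G_y(S)|<K+qK/2\le3qK/4$, contrary to Lemma 2. So each block has fewer than $K$ popular vectors.

Say that a set $S\subseteq\mathbb F_2^n$ *explains $B$ with error $\lambda$* if

$$\mu_B^{fg}\bigl(\Sigma^2\setminus(f,g)(S)\bigr)\le\lambda\qquad\text{for all tests }f,g .$$

If this holds and $f$ is injective on $S$, then for every test $g$ and every $U\subseteq\Sigma$,

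$$\mu_B^f\bigl(\{f(z):z\in S,\ g(z)\in U\}\bigr)\le\mu_B^g(U)+\lambda+2\omega. \tag{2}$$

Indeed, a point of $(f,g)(S)$ whose first coordinate lies in the set on the left has its second coordinate in $U$. Passing from $\mu_B^f$ to $\mu_B^{fg}$ and then to $\mu_B^g$ costs $\omega$ each time.

We claim that each block $B$ of size $2^d$ is explained with error $\lambda_d=(5\cdot8^d-4)\omega$ by a set $S_B$ of at most $K$ vectors. For $B=\{j\}$, take $S_B=\{0,e_j\}$ and use (E4).

For $d\ge1$, let $S=S_{B'}+S_{B''}$, which has at most $K^2$ elements. By (E3) and linearity, $S$ explains $B$ with error $\lambda=2\lambda_{d-1}+3\omega$. Let $S_B$ consist of the members of $S$ that are popular for $B$, and choose a fingerprint $f$ that is injective on $S$. Apply (2) with $g=G_y$ and with $U$ the set of light entries of $\mu_B^{G_y}$ in $\mathbb F_q^c$, and average over $y$. Each member of $S\setminus S_B$ is counted for more than half of the $y$. Therefore,

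$$\mu_B^f\bigl(f(S\setminus S_B)\bigr)\le2(\lambda+3\omega). \tag{3}$$

Now let $g$ and $h$ be any tests. Consider a point $(u_1,u_2,u_3)\in\Sigma^3$ such that

$$(u_1,u_2)\in(f,g)(S),\qquad(u_1,u_3)\in(f,h)(S),\qquad u_1\notin f(S\setminus S_B).$$

Because $f$ is injective on $S$, such a point has $(u_2,u_3)\in(g,h)(S_B)$. By (E2) and (3), the three conditions fail on sets whose masses in $\mu_B^{fgh}$ are at most $\lambda+\omega$, $\lambda+\omega$ and $2\lambda+8\omega$, respectively. One more use of (E2) shows that $S_B$ explains $B$ with error

$$4\lambda+11\omega=8\lambda_{d-1}+23\omega\le\lambda_d .$$

This proves the claim.

Finally, let $B=\{1,\dots,n\}$ and $\lambda=(5n^3-4)\omega$, and choose a fingerprint $f$ that is injective on $S_B$. By (E2), the mass of $\mu_B^f$ outside $f(S_B)$ is at most $\lambda+\omega$. By (2) and (E5), the members of $S_B$ that falsify a given clause account for mass at most $\lambda+3\omega$. Every member of $S_B$ falsifies some clause. Hence (E1) gives

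$$1-\omega\le\mu_B^f(\Sigma)\le(8n^3+1)(\lambda+3\omega)\le45n^6\omega=0.45,$$

a contradiction. ∎

## 4 Toll Booths for Nearly Optimal Flows

In the network below, almost all of the avoidable delay is removed by one toll, which represents the input of a balance system. Other commodities take costly detours unless the remaining tolls nearly solve that system. Each output is in turn the input of another copy of the system. This self-composition, in the manner of [ABM01], makes the auxiliary variables negligible in number. The arcs that connect the copies to their commodities could also be tolled or subsidized. To prevent this from helping, we replace them by congestible bundles whose widths decrease with depth.

Let $r$ be a constant, depending only on $c$, such that $\Lambda\le n^{r-3}$. We assume that $n$ is large in terms of $c$ and $p$, and we set

$$R=K^r,\qquad Z=n^{r(3c+5)},\qquad W_i=ZK^{r-i},\qquad\delta=\frac{\theta^r}{15\Lambda n},\qquad D=\frac{nR}{\delta}.$$

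**Copies.** Arrange copies of the system in a tree with depths $0,\dots,r-1$. A copy of depth less than $r-1$ has one child for each of its outputs, and that output is identified with the input of the child. There are $M^i$ copies of depth $i$.

**Lanes.** A *lane* is a directed path, possibly a single node. Different lanes have no node in common. Each variable, after the identifications, has a lane consisting of one *master arc*. Each side of each equation has a lane with one *term arc* for each of its terms.

**Comparisons.** A *comparison* is an ordered pair $(P,Q)$ of subpaths of two different lanes. Its purpose is to enforce $\beta(P)\le\beta(Q)$, where $\beta(P)$ is the total toll on $P$. Each copy has the following comparisons, at most $2\Lambda$ in all:

1. Each term arc and the master arc of its variable, in both orders.
2. The two lanes of each equation, in both orders.
3. For each of its variables, a new one-node lane as $P$ and the master arc as $Q$.

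Each comparison has its own commodity, with a new origin, a new destination and demand $D$. Two *main ramps* lead from the origin to the start of $P$ and from the end of $P$ to the destination. Two *detour ramps* do the same for $Q$. In a copy of depth $i$, every ramp is a bundle of $W_i$ parallel arcs.

**Commuters.** Let $a_0$ be the master arc of the input of the root copy. For $j=1,\dots,R$, add a node $t_j$, a *short arc* from the head of $a_0$ to $t_j$, and a *long arc* from the tail of $a_0$ to $t_j$. The $j$th *commuter* commodity sends one unit from the tail of $a_0$ to $t_j$.

Table 1 gives the cost parameters.

**Table 1.** BPR Parameters

| Arc | $\tau_a$ | $\gamma_a$ |
|---|---|---|
| Lane arc | $\delta/(\Lambda D_{\rm tot})$ | $2D_{\rm tot}$ |
| Main ramp arc at depth $i$ | $\delta/(ZK^i)$ | $2D/W_i$ |
| Detour ramp arc | $\delta$ | $2D_{\rm tot}$ |
| Short arc | $n^{-p}/0.15$ | $1/n$ |
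| Long arc | $1$ | $n$ |

No arc enters the origin of a comparison, no arc leaves a destination, and no arc joins two lanes. Hence the network is acyclic. A comparison commodity has only *main routes*, through $P$, and *detours*, through $Q$. A commuter commodity has exactly two routes. In particular, no commodity has more than $2m^2$ routes.

All numerators and denominators in the data are polynomially bounded in $n$. By (1), there are at most $8r\Lambda ZRn^{r(3c+4)}$ ramp arcs and at most $r\Lambda Rn^{r(3c+4)}$ lane arcs. There are $2R$ other arcs. Consequently,

$$n^{rc^2}=R\le m\le n^{r(c^2+6c+10)}. \tag{4}$$

When $v_a\le\gamma_a/2$, both the cost and the marginal cost of arc $a$ lie in $[\tau_a,2\tau_a]$. The following statements therefore hold for every feasible flow.

- The lane arcs of a route have total cost and total marginal cost at most $2\delta/D_{\rm tot}\le\delta$.
- The cost and the marginal cost of a detour lie in $[2\delta,5\delta]$.
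- A short arc costs $\tau_a+v_a^p$, where $\tau_a\le7/n$.
- The cost and the marginal cost of a long arc lie in $[1,1+1/n]$.

For $\xi\in[0,1]$, define a flow $v^\xi$ as follows. Each commuter commodity sends $\xi$ over its short arc and $1-\xi$ over its long arc. Each comparison commodity uses only main routes and spreads evenly over each main ramp. At $v^\xi$, all main routes of a commodity have the same cost and the same marginal cost. Both are at most $4\delta/Z+\delta<2\delta$, and so are less than those of any detour.

**Lemma 3.** *For every $\xi\in[0,1]$,*

$$R\psi(\xi)\le C(v^\xi)\le R\bigl(\psi(\xi)+9/n\bigr).$$

*Moreover, $\bar v=v^\xi$ for some $\xi$ with $\xi^p\le3/4$. In particular, $R/\alpha_p\le C(\bar v)\le R(1/\alpha_p+9/n)$.*

*Proof.* The short and long arcs contribute between $R\psi(\xi)$ and $R(\psi(\xi)+7/n)$. The lanes contribute at most $2\delta\le R/n$. By (1), the main ramps contribute at most

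$$\sum_{i=0}^{r-1}M^i\cdot2\Lambda\cdot\frac{4\delta D}{ZK^i}\le\frac{8r\Lambda nR\,n^{r(3c+4)}}{Z}\le\frac{8rR}{n^2}\le\frac Rn .$$

This proves the bounds on $C(v^\xi)$.

Let $\xi$ minimize $C(v^\xi)$. The derivative of $C(v^\xi)$ is $R$ times the difference between the marginal costs of the two routes of a commuter commodity. Thus, commuters use only routes of least marginal cost. The comparison commodities do so as well, and hence $v^\xi=\bar v$. If $\xi>0$, comparing the two commuter routes gives $(p+1)\xi^p\le1+1/n$. Therefore, $\xi^p\le3/4$. ∎

**Lemma 4.** *If $\varphi$ is satisfiable and $\xi^p\le3/4$, then there is a toll vector with $0\le\beta\le2$, at most $n^{r(c+5)}$ booths, and $v^*(\beta)=v^\xi$.*

*Proof.* Give the root copy the solution in Theorem 2(i). Give a child the same solution if its input equals one, and the zero solution otherwise. At most $n^{(c+4)i}$ copies of depth $i$ receive a nonzero solution.

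Let $\pi$ be the cost of the long commuter route minus that of the short one at $v^\xi$. Then $2\ge\pi\ge1-\delta-7/n-3/4>0$. Charge $\pi$ on the master arc and on all term arcs of every variable that equals one, and charge nothing elsewhere. This uses at most $r\Lambda n^{(c+4)r}\le n^{r(c+5)}$ booths.

The two routes of each commuter commodity now cost the same. Every comparison satisfies $\beta(P)\le\beta(Q)$, so its main routes remain shortest. Hence $v^\xi$ is the tolled equilibrium. ∎

The next lemma allows tolls of any size and sign on any arc.

**Lemma 5.** *If $\varphi$ is unsatisfiable, then every $\beta\in\mathbb R^m$ with at most $R/n$ booths satisfies $C(v^*(\beta))\ge R(1-2/n)$.*

*Proof.* Let $v=v^*(\beta)$. We may assume that $C(v)\le R$. Call a copy of depth $i$ *broken* if its ramps contain more than $K^{r-i}$ booths, or if the total delay on its ramps is at least $nR/(60K^i)$. Different copies have disjoint ramps. Thus, at most $K^i/n+60K^i/n=61K^i/n$ copies of depth $i$ are broken.

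We first show that every comparison $(P,Q)$ of an unbroken copy satisfies

$$\beta(P)\le\beta(Q)+5\delta. \tag{5}$$

If half or more of its commodity took detours, the detour ramps would carry a delay of at least $D\delta=nR$, and the copy would be broken. So each main ramp carries at least $D/2$.

Suppose that all the flow on one main ramp uses booths, and let $t\le K^{r-i}$ be the number of booths on that ramp. By convexity, the delay on the ramp is at least

$$0.15\,\frac{\delta}{ZK^i}\,\frac D2\left(\frac{D/(2t)}{2D/W_i}\right)^p\ge0.075\,\frac{nR}{ZK^i}\left(\frac Z4\right)^p\ge\frac{nR}{60K^i}.$$

Again, the copy would be broken. Therefore, each main ramp has a toll-free arc with positive flow. These two arcs and $P$ form a route whose arcs all carry the commodity, so this route is shortest. Each detour ramp also has a toll-free arc, because $W_i>K^{r-i}$. Comparing the main route with the resulting detour gives (5).

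For each variable of an unbroken copy, let its value be the positive part of the toll on its master arc. By (5) and the three kinds of comparisons:

- the value of a variable is within $5\delta$ of the toll on its master arc;
- that toll is within $5\delta$ of the toll on each term arc of the variable in this copy;
- the tolls on the two lanes of each equation are within $5\delta$ of each other.

Hence the values satisfy each equation of the copy to within $15\Lambda\delta=\theta^r/n$.

We next show that $\beta_{a_0}<1/n$. Suppose otherwise. For $i<r$, let $A_i$ be the number of copies of depth $i$ whose input has a toll of at least $\theta^i/n$ on its master arc. Let $A_r$ be the number of outputs of copies of depth $r-1$ whose master arcs have a toll of at least $\theta^r/n$. Then $A_0=1$. Theorem 2(ii) applies to every unbroken copy counted by $A_i$, because $\theta^r/n\le\theta\cdot\theta^i/n$. It follows that

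$$A_{i+1}\ge K\bigl(A_i-61K^i/n\bigr),\qquad i=0,\dots,r-1 .$$

Thus, $A_r\ge K^r(1-61r/n)>R/n$. This is impossible, because $A_r$ counts distinct booths.

At least $R(1-1/n)$ commuter commodities have no booth on their short or long arc. Consider one of them. If its long arc is unused, then its short arc carries one unit and costs at least one. If its long arc is used, then the equilibrium condition shows that the cost of its short route, excluding the toll, is at least $1-\beta_{a_0}>1-1/n$. The long route always costs at least one. In either case, this commodity contributes at least $1-1/n$ to the total delay. Hence $C(v)\ge R(1-1/n)^2\ge R(1-2/n)$. ∎

The three lemmas give the main result.

**Theorem 3.** *Fix an integer $p\ge1$ and a number $\epsilon>0$. Given an acyclic multicommodity network with $m$ arcs, fixed demands and BPR costs of degree $p$, it is NP-hard to distinguish between the following cases.*

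*(a) Some $\beta\ge0$ with at most $m^\epsilon$ booths satisfies $v^*(\beta)=\bar v$.*

*(b) Every $\beta\in\mathbb R^m$ with at most $m^{1-\epsilon}$ booths satisfies $C(v^*(\beta))>(\alpha_p-\epsilon)\,C(\bar v)$.*

*This holds even if all numerical data are written in unary and each OD pair has at most $2m^2$ routes.*

*Proof.* Choose $c$ so large that

$$\frac{c+5}{c^2}\le\epsilon\qquad\text{and}\qquad\frac{c^2-1}{c^2+6c+10}\ge1-\epsilon .$$

The network can be built from $\varphi$ in polynomial time. By (4), $n^{r(c+5)}\le m^\epsilon$ and $m^{1-\epsilon}\le n^{r(c^2-1)}\le R/n$.

If $\varphi$ is satisfiable, Lemmas 3 and 4 give (a). If it is not, Lemmas 3 and 5 show that every $\beta$ with at most $m^{1-\epsilon}$ booths satisfies

$$\frac{C(v^*(\beta))}{C(\bar v)}\ge\frac{1-2/n}{1/\alpha_p+9/n}.$$

The right side exceeds $\alpha_p-\epsilon$ for large $n$, which gives (b). ∎

Neither threshold in (b) can be improved. Marginal cost tolls attain $\bar v$ with at most $m$ booths, and by Theorem 1 the zero toll attains the ratio $\alpha_p$. Parallel arcs are not essential, because each arc can be replaced by two arcs in series, each with half its cost.

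Two consequences are immediate. For every fixed $\rho$ with $1\le\rho<\alpha_p$, it is NP-hard to approximate within $m^{1-\epsilon}$ the least number of booths that give a delay of at most $\rho C(\bar v)$. It is also NP-hard to approximate within $\alpha_p-\epsilon$ the least delay attainable with a given number of booths. Both statements hold with or without subsidies.

The same networks settle the problem over the relaxed toll sets themselves.

**Corollary 1.** *Fix $p$ and $\epsilon>0$, and let $\kappa>0$ satisfy $(1+\eta)^p+\kappa/\eta<\alpha_p$ for some $\eta>0$. Given a network as in Theorem 3 and a rational flow $\tilde v\in V$ with $C(\tilde v)\le(1+\epsilon)C(\bar v)$, it is NP-hard to distinguish between the following cases.*

*(a) $\mathcal T^+(\tilde v,0)$ contains a vector with at most $m^\epsilon$ booths.*

*(b) $\mathcal T^+(\tilde v,\kappa C(\tilde v))$ contains no vector with at most $m^{1-\epsilon}$ booths.*

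*Proof.* Let $\tilde v=v^\xi$, where $\xi$ is $(p+1)^{-1/p}$ rounded down to a multiple of $1/n$. Because $|\psi'|\le1$ to the left of the minimizer of $\psi$, Lemma 3 gives $C(\tilde v)\le R(1/\alpha_p+10/n)$. For large $n$, this is at most $(1+\epsilon)C(\bar v)$.

If $\varphi$ is satisfiable, Lemma 4 gives (a). Suppose that $\varphi$ is unsatisfiable and (b) fails. Then Lemma 1 gives a toll vector with at most $R/n$ booths whose delay is at most

$$\bigl((1+\eta)^p+\kappa/\eta\bigr)\,R\,(1/\alpha_p+10/n).$$

For large $n$, this is less than $R(1-2/n)$, contrary to Lemma 5. ∎

For $p=4$, one may take $\eta=0.1$ and $\kappa=0.06$. By comparison, the relative gaps in the experiments of [BHL06] are at most about $10^{-4}$.

## 5 Relaxed Toll Sets with Bounded Tolls

The comparison commodities in Section 4 make many very short trips, so the tolls in Lemma 4 greatly exceed the mean trip cost. This section shows that relaxation is effective when such tolls are not needed.

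For $\tilde v\in V$, let $\bar t=C(\tilde v)/D_{\rm tot}$ be the mean trip cost. For $\Gamma\ge1$, call a toll vector $\beta\ge0$ *$\Gamma$-bounded* if

$$\beta_a\le\Gamma\bar t\quad\text{for all }a,\qquad\text{and}\qquad\tilde v^T\beta\le\Gamma C(\tilde v).$$

The proof below combines Lemma 1 with a sampling argument of the kind used by Althöfer [Alt94].

**Theorem 4.** *Let $\tilde v\in V$, $\Delta\ge0$, $\Gamma\ge1$ and $\eta\in(0,1]$ be rational. Suppose that each OD pair has at most $2^L$ simple routes, for a given integer $L\ge1$, and that $\mathcal T^+(\tilde v,\Delta)$ contains a $\Gamma$-bounded vector with $k$ booths. Then a randomized algorithm finds, in expected polynomial time, a vector*

$$\beta'\in\mathcal T^+\bigl(\tilde v,\,3\Delta+\eta^2C(\tilde v)\bigr)$$

*with at most $216\,kL\Gamma^2/\eta^4$ booths. Moreover,*

$$C\bigl(v^*(\beta'/(1+\eta))\bigr)\le\bigl((1+\eta)^p+\eta\bigr)C(\tilde v)+3\Delta/\eta .$$

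*Proof.* Let $\beta$ solve the linear program

$$\min\Bigl\{\sum_a\beta_a:\beta\in\mathcal T^+(\tilde v,\Delta),\ \tilde v^T\beta\le\Gamma C(\tilde v)\Bigr\}.$$

By hypothesis, $\sum_a\beta_a\le k\Gamma\bar t$. Set $\zeta=\eta^2/(6\Gamma)$ and $u=\zeta^2\Gamma\bar t/L$. Independently for each arc, round $(1+\zeta)\beta_a$ at random to one of the two neighbouring multiples of $u$, preserving its expectation. Call the result $\beta'_a$. The expected number of booths is at most

$$\frac2u\sum_a\beta_a\le\frac{2kL}{\zeta^2}=\frac{72\,kL\Gamma^2}{\eta^4}. \tag{6}$$

For a simple route $Q$, the quantity $X=\beta'(Q)/u$ is a sum of independent 0–1 variables, some of which are constant. Hence

$$\mathbb E\,e^{-\zeta X}\le\exp\bigl(-(1-e^{-\zeta})\,\mathbb EX\bigr)\le\exp\bigl(-\zeta\beta(Q)/u\bigr),$$

where the second inequality uses $(1-e^{-\zeta})(1+\zeta)\ge\zeta$. Summing over the routes of one OD pair and applying Jensen's inequality gives

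$$\mathbb E\max_Q\bigl(\beta(Q)-\beta'(Q)\bigr)\le\frac u\zeta\ln2^L\le\zeta\Gamma\bar t .$$

Thus, replacing $\beta$ by $\beta'$ lowers the shortest route cost of each OD pair by at most $\zeta\Gamma\bar t$ in expectation. It raises the expected revenue at $\tilde v$ by at most $\zeta\Gamma C(\tilde v)$. Therefore,

$$\mathbb E\operatorname{gap}(\tilde v,\beta')\le\Delta+2\zeta\Gamma C(\tilde v)=\Delta+\eta^2C(\tilde v)/3. \tag{7}$$

Both the gap and the number of booths are nonnegative. By Markov's inequality, with probability at least $1/3$, the number of booths is at most three times the left side of (6) and the gap is at most three times the right side of (7). Both conditions can be checked in polynomial time, so we repeat the rounding until they hold. The bound on the delay follows from Lemma 1. ∎

For fixed $\Gamma$ and $\eta$ and polynomially many routes, the algorithm uses $O(k\log m)$ booths. This improvement is due to the relaxation. To see this, add to the network of Section 4 a separate arc with its own commodity and a very large free-flow time. The tolls in Lemma 4 become 1-bounded, while the number of booths needed for the exact optimum does not change. So the exact problem remains as hard as before in the bounded setting.

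A polynomial dependence on $\Gamma$ is also necessary. In the networks of Corollary 1, $L=O(\log m)$ and the tolls in Lemma 4 are $m^{O(1)}$-bounded. For fixed $\eta$ with $\eta^2\le\kappa$, replacing $\Gamma^2$ in Theorem 4 by $\Gamma^{o(1)}$ would therefore imply NP = RP.

## 6 Conclusions

Relaxed toll sets trade some efficiency for freedom in the choice of tolls. For general multicommodity networks with fixed demands and BPR costs, this freedom does not make it easy to economize on toll booths. It is NP-hard to distinguish networks in which very few booths attain the system optimum from those in which almost linearly many tolls and subsidies barely improve on the price of anarchy. When tolls and revenue per traveller are comparable with the mean trip cost, linear programming and rounding give nearly optimal tolls, with a loss in booths that is logarithmic in the number of routes.

The hardness result is a worst-case statement. Its networks have many OD pairs and widely different trip costs, and they need not be planar. This paper does not decide whether the same thresholds hold for a bounded number of OD pairs, or whether the factor $L$ in Theorem 4 can be removed.
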